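# Cut-and-Play Beyond Polyhedra: Exact Termination and Optimal Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cut-and-Play algorithm of Carvalho, Dragotto, Lodi and Sankaranarayanan computes a mixed Nash equilibrium of a separable-payoff game or shows that none exists. Its convergence theorem needs every strategy set to have a polyhedral convex hull that finitely many refinements can reach. We remove the second assumption and weaken the first. Our variant terminates, with an explicit bound on its rounds, whenever the hulls are *semilinear*, even if they are neither closed nor bounded. This covers all rational mixed-integer linear multilevel players, and the condition is necessary in the oracle model. For arbitrary bounded strategy sets in $\mathbb R^d$, a second variant finds an $\varepsilon$-equilibrium with $O(\varepsilon^{-(d-1)/2})$ optimization calls. Matching lower bounds hold against every deterministic algorithm.

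## 1. Introduction

In many markets, each participant chooses an action by solving an optimization problem with indivisibilities, nonlinear physics, or subordinate decision-makers. When payoffs are separable, a mixed strategy matters only through its mean. Equilibria can then be sought in the convex hulls of the strategy sets, but these hulls are rarely available explicitly.

Carvalho et al. [1] address this difficulty with *Cut-and-Play* (CnP), which solves a game over outer approximations of the hulls and cuts off infeasible equilibria. Their main convergence result [1, Theorem 3] gives finite termination if every hull is a polyhedron and every strategy set is *computationally convexifiable*, meaning that finitely many refinements produce its hull.

Three questions remain. The hull of a bilevel player need not be closed, and then linear cuts may be unable to remove a false equilibrium [1, Example 2]. Nonpolyhedral sets are left to future work. Finally, the theorem does not bound the number of rounds.

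**Our Contributions.**

1. We prove finite and exact termination whenever each hull is a finite union of sets defined by strict and weak linear inequalities (Theorem 1). No convexifiability assumption is needed. If the hulls are polyhedra with $F_1,\dots,F_n$ facets, there are at most $1+\sum_i(F_i+1)$ rounds.
2. For every set with any other kind of hull, we give a game in which finitely many oracle calls cannot establish non-existence (Proposition 1).
3. For arbitrary bounded sets in $\mathbb R^d$, we find an $\varepsilon$-equilibrium with $O(\varepsilon^{-(d-1)/2})$ rounds and optimization calls, for fixed $d$ and $n$ (Theorem 2).
4. We prove that this rate, and the linear dependence on the number of facets, are optimal up to constants among all deterministic algorithms (Theorem 3 and Corollary 1). In the worst case, finding one equilibrium takes as many calls as approximating the whole hull.

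**Outline.** Section 2 reviews related work and Section 3 defines the model. Section 4 states the algorithm and the theorems, and Section 5 builds the separation oracles. Section 6 treats mixed-integer multilevel games and Section 7 concludes. The longer proofs are in the appendices.

## 2. Literature Review

**Nonconvex Games.** Sample generation [3] and the algorithms for separable games in [6] assume bounded strategy sets. The finite algorithm of [2] for games among Stackelberg leaders concerns finite unions of polyhedra and uses their closed convex hulls. Duguet et al. [4, 5] study pure equilibria of mixed-integer games; the finite procedure in [5] assumes finitely many integer assignments. We know of no earlier convergence theorem for mixed equilibria that covers general non-closed hulls.

**Convex Sets.** Our exact oracle descends through faces, as in facial reduction [10], and finds facets by optimizing over a polar, as in [11]. The exponent $(d-1)/2$ is classical for approximating a convex body [12], and Kamenev [13] attains it adaptively. We use their packing idea. The point of Theorem 2 is that this rate survives when cuts are generated only at arbitrarily selected equilibria.

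**Query Lower Bounds.** The difficulty of approximating a body does not by itself make a game difficult. For example, the ellipsoid method solves two-player zero-sum games with a number of calls polynomial in $d$ and $\log(1/\varepsilon)$. Our lower bound builds on hidden paths in Brouwer maps [14], bounded-degree host graphs [15], the largest-component adversary [16], and imitation games as used in [17]. The new step stores an expander in the boundaries of two $d$-dimensional polytopes, with constantly many facets per vertex. This gives the exact exponent with no logarithmic loss.

## 3. The Problem and Our Assumptions

### 3.1 Separable-Payoff Games

In a game $G$ with $n\ge2$ players, player $i$ solves
$$\min\{f^i(x^i;x^{-i}):=g^i(x^{-i})^\top x^i \;:\; x^i\in X^i\},\qquad \emptyset\ne X^i\subseteq\mathbb R^{m_i},$$
where $g^i$ is affine in each $x^j$ separately. This includes the separable-payoff games of [1]. The game is *reciprocally bilinear* if each $g^i$ is affine. We write $K^i=\operatorname{conv}X^i$ and use $|\cdot|$ for the Euclidean norm.

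Mixed strategies have finite support. A profile is an $\varepsilon$-MNE if no player can lower its expected cost by more than $\varepsilon$. An MNE is a $0$-MNE, and a PNE is a pure one. The next lemma is essentially [1, Theorem 1].

**Lemma 1.** *The means of mixed profiles are the points of $\prod_iK^i$. A profile with mean $x$ is an $\varepsilon$-MNE if and only if $f^i(x^i;x^{-i})\le f^i(y;x^{-i})+\varepsilon$ for all $i$ and all $y\in\operatorname{cl}K^i$.*

*Proof.* By independence, expected costs equal costs at the means. A linear function has the same infimum over $X^i$ and over $\operatorname{cl}K^i$. ∎

### 3.2 Semilinear Representability

A set is *semilinear* if it is a finite union of solution sets of finite systems of strict and weak linear inequalities. This class is closed under Boolean operations and, by Fourier–Motzkin elimination, under linear images.

**Lemma 2.** *The convex hull of a semilinear set is semilinear. The closure of a convex semilinear set is a polyhedron.*

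*Proof.* Let $S$ be the union of the nonempty sets $\{y:A_jy\le b_j,\ A'_jy<b'_j\}$. Then $\operatorname{conv}S$ is the union, over nonempty index sets $J$, of
$$\Big\{\sum_{j\in J}y_j:\ \lambda_j>0,\ \sum_{j\in J}\lambda_j=1,\ A_jy_j\le\lambda_jb_j,\ A'_jy_j<\lambda_jb'_j\Big\}.$$
Each of these is a linear image of a semilinear set. If $S$ is convex, its closure is the closed convex hull of finitely many polyhedra, which is a polyhedron [18, Theorem 19.6]. ∎

### 3.3 Access to the Strategy Sets

We drop the player index. For an affine subspace $A$, put $P_A=\operatorname{cl}\operatorname{conv}(X\cap A)$. The exact algorithm uses two solver calls.

- **(O1)** Given $A$ and $c$, return $\sup\{c^\top y:y\in X\cap A\}\in[-\infty,\infty]$. Also return a maximizer over $P_A$, or a recession direction $r$ of $P_A$ with $c^\top r>0$, if one exists.
- **(O2)** Given a polytope $Q$, return a point of $X\cap Q$ or report that there is none.

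In Theorem 1 we assume that, for each polyhedral $P_A$, the points and directions returned by (O1) come from a finite list. Vertices and extreme rays, as used in [1, Section 5], are an example. Note that (O1) optimizes only over closed sets.

## 4. Algorithmic Scheme

### 4.1 Conditional Cuts

Let $K=\operatorname{conv}X$ be semilinear. Let $\mathcal A$ be the smallest family of affine subspaces that contains $\mathbb R^m$ and, together with any $A$, the affine hull of every facet of $P_A$.

**Lemma 3.** *The family $\mathcal A$ is finite. For $A\in\mathcal A$, we have $\operatorname{conv}(X\cap A)=K\cap A$, and $P_A$ is a polyhedron.*

*Proof.* The identity holds for $\mathbb R^m$. Suppose it holds for $A$. Then $P_A$ is a polyhedron by Lemma 2. Let $A'$ be the affine hull of one of its facets. A point of $K\cap A'$ is a convex combination, with positive weights, of points of $X\cap A$. These satisfy the facet inequality and their combination is tight, so they all lie in $A'$. Thus the identity holds for $A'$. Each step lowers the dimension and has finitely many choices, so $\mathcal A$ is finite. ∎

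A *conditional cut* $(A,H)$ is the implication
$$y\in A\ \Longrightarrow\ y\in H.$$
Here $A\in\mathcal A$, and $H$ is either $\operatorname{aff}P_A$ (empty if $P_A$ is empty) or the part of $\operatorname{aff}P_A$ satisfying one facet inequality of $P_A$. By Lemma 3, there are finitely many such cuts and all are valid for $K$. We call a cut *ordinary* if $A=\mathbb R^m$.

Let $O_0\supseteq X$ be an initial polyhedral relaxation, possibly $\mathbb R^m$. Let $\kappa$ count the ordinary cuts violated somewhere in $O_0$, together with the other cuts violated somewhere in $\operatorname{cl}K$. If $K$ is a polyhedron with $F$ facets, then $\kappa\le F+1$. If $O_0=K$, then $\kappa=0$.

### 4.2 The Algorithm

**Algorithm 1 (Exact Cut-and-Play).** Set $O^i\gets O^i_0$ for all $i$. Repeat the following round.

1. *Play.* Search for a PNE $x$ of the game over $O^1,\dots,O^n$ that satisfies all stored cuts.
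2. If $x$ exists, run the oracle of Section 5.1 on each $x^i$. If every answer is `yes`, return mixed strategies with means $x^i$ (Section 5.2).
3. If no $x$ exists, test whether $O^i=\operatorname{cl}K^i$ for each $i$, using Lemma 4(ii). If every test succeeds, return $\emptyset$.
4. Store the cuts found in Step 2 or 3. Intersect each $O^i$ with its ordinary cuts.

Cuts that are not ordinary restrict the candidate equilibrium but not the deviations. Step 1 is therefore the complementarity problem of [1], with added linear disjunctions "$x^i\notin A$ or $x^i\in H$". For rational data, it can be solved exactly by Tarski's decision procedure. For reciprocally-bilinear games, it reduces to finitely many systems of strict and weak linear inequalities.

**Example.** In [1, Example 2], player 1 maximizes $x_2$ over $\{x\in\mathbb R^2:x_2=0\}\cup\{(0,1)\}$. Player 2 maximizes $(1-x_1)y_1+(1-x_2)y_2$ over $\mathbb R^2$. Every equilibrium over the closed hulls has $x=(1,1)\notin K^1$, and no valid closed half-space excludes this point. Algorithm 1 adds the cut "$x_2=1\Rightarrow x=(0,1)$" and correctly returns $\emptyset$.

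### 4.3 Convergence

**Theorem 1.** *Suppose every $K^i$ is semilinear. Whichever solutions Step 1 selects, Algorithm 1 stops within $1+\sum_i\kappa_i$ rounds, each with finitely many oracle calls. It returns an MNE if $G$ has one, and $\emptyset$ otherwise.*

The proof is in Appendix A. The hypothesis is necessary in the following sense.

**Proposition 1.** *Suppose $K=\operatorname{conv}X$ is not semilinear. There is a three-player game with $X^1=X$ and no MNE such that any finitely many answers of (O1) and (O2) for $X$ are also correct for some $X\cup\{p\}$, on which the game has a PNE. Hence an algorithm that never errs cannot stop on this game, even if it knows all the other data.*

*Proof.* Player 2 chooses $(y,t)\in\{(y,|y|^2):y\notin K\}$, and player 3 chooses $(\lambda,\mu)\in\mathbb R^{m+1}$. Set $f^1=f^2=0$ and
$$f^3=\lambda^\top(x-y)+\mu(t-x^\top y).$$
In an MNE the means must satisfy $x=y$ and $t=|y|^2$, since otherwise player 3 has no best response. Player 2 then has zero variance, so $x=y\notin K$. This is impossible.

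Given finitely many answers, let $S$ be the set of points $p$ satisfying two conditions. First, $p$ avoids every polytope for which (O2) reported no point. Second, for each call to (O1) with value $s$, either $p\notin A$ or $c^\top p\le s$, strictly if no maximizer was returned. The set $S$ is semilinear and contains $X$. If $S\subseteq K$, then $K=\operatorname{conv}S$ is semilinear by Lemma 2. So there is $p\in S\setminus K$.

Adjoining $p$ leaves all the answers correct. With the other players unchanged, $(p,(p,|p|^2),0)$ is then a PNE. ∎

### 4.4 Bounded Games and Optimality

For bounded sets, a tolerance removes all structural assumptions. Call $G$ *normalized* if each $O_0^i\supseteq X^i$ is a polytope in the unit ball and each $|f^i|\le1$ on the product of the unit balls. Any bounded game can be rescaled to this form. We need only approximate optimization:

- **(O3)** Given a unit vector $u$ and $\eta>0$, return $v\in X$ with $u^\top v\ge\sup_{y\in X}u^\top y-\eta$.

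A player is *explicit* if its strategies are given as a finite list. For such a player we take $O^i_0=K^i$ and make no calls.

**Theorem 2.** *Let $G$ be normalized, with otherwise arbitrary strategy sets, and let $0<\varepsilon\le1/2$. Whichever equilibria it selects, CnP with the oracle of Section 5.3 returns an $\varepsilon$-MNE. It makes at most*
$$1+4m_i\big(17\sqrt{n/\varepsilon}\big)^{m_i-1}$$
*calls to (O3) for each non-explicit player $i$. Every round but the last makes at least one call.*

For the lower bound, we allow exact linear optimization. We also allow *facet separation*, which confirms that a point is feasible or returns a violated facet.

**Theorem 3.** *For every $d\ge2$ there are $c,C>0$ with the following property. For every integer $M\ge4$ there is a family of normalized, reciprocally-bilinear, three-player games, with associated oracles, such that:*

1. *the payoffs and the finite set $X^3\subseteq\mathbb R^{4d-1}$ are the same throughout the family;*
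2. *$X^1$ and $X^2$ are polytopes in $\mathbb R^d$ with at most $CM^{d-1}$ facets;*
3. *every deterministic algorithm that finds a $(c/M^2)$-MNE of each game makes, on some game, more than $M^{d-1}/2^{d+2}$ optimization or facet-separation calls to $X^1$ and $X^2$.*

The proofs are in Appendices B and C. Taking $M=\lfloor\sqrt{c/\varepsilon}\rfloor$ shows that games with two $d$-dimensional oracle players and one explicit player have deterministic oracle complexity
$$\Theta_d\big(\varepsilon^{-(d-1)/2}\big).$$

**Corollary 1.** *Consider two-player games in which one player is explicit and the other has a polytope in the unit ball of $\mathbb R^4$, with at most $F$ facets, accessed by facet separation. Finding an MNE deterministically takes $\Theta(F)$ calls in the worst case.*

*Proof.* Start Algorithm 1 from a bounded relaxation, and use the given oracle in Step 2. Step 1 always succeeds, so each of the $O(F)$ rounds makes one call.

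For the lower bound, take $d=2$ in Theorem 3. Merge players 1 and 2 into one player with set $X^1\times X^2$, rescaled, and cost $f^1+f^2$. These two players do not appear in each other's costs (see (3) below), so the equilibrium means are unchanged. The product has $O(M)$ facets, and a call to it is simulated by one call to each factor. ∎

## 5. The Separation Oracles

### 5.1 Exact Separation

**Lemma 4.** *Let $K$ be semilinear. Finitely many calls to (O1) suffice for each of the following tasks.*

*(i) Given $A\in\mathcal A$ and $x\in A$, find a cut $(A,H)$ violated by $x$, find a facet of $P_A$ containing $x$, or certify that $x\in\operatorname{ri}P_A$.*

*(ii) Given a polyhedron $O\supseteq K$, certify that $O=\operatorname{cl}K$ or find an ordinary cut violated somewhere in $O$.*

*Proof.* Write $P=P_A$, with $A=\mathbb R^m$ in (ii). A call with $c=0$ either gives a point of $P$ or yields the cut $(A,\emptyset)$.

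To find $E=\operatorname{aff}P$, maintain an affinely independent set $S\subseteq P$. Maximize $\pm c$ for each $c$ in a basis of the normals to $\operatorname{aff}S$. This either proves $P\subseteq\operatorname{aff}S$ or gives a point that enlarges $S$, namely a maximizer or a known point plus a ray. If $x\notin E$ in (i), or $O\not\subseteq E$ in (ii), return $(A,E)$.

Otherwise translate the barycenter of $S$ to the origin, so that $0\in\operatorname{ri}P$. The polar
$$P^\circ=\{\pi\in E:\pi^\top y\le1\ \text{for all }y\in P\}$$
is a polytope, and each nonzero vertex $\pi$ defines a facet $\pi^\top y\le1$ of $P$. For $z\in E$, put $\Gamma(z)=\max_{\pi\in P^\circ}\pi^\top z$.

We compute $\Gamma(z)$ and an optimal vertex by constraint generation. Start with the polytope in $E$ given by the constraints from $S$. Find an optimal vertex $\pi$, and maximize $\pi$ over $P$. If the answer is a point $v$ with $\pi^\top v>1$, or a ray $r$ with $\pi^\top r>0$, add the corresponding constraint and repeat. Every repetition uses a new element of a finite list. At the end, $\pi\in P^\circ$ is a vertex of a polytope containing $P^\circ$, hence a vertex of $P^\circ$.

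In (i), the three outcomes correspond to $\Gamma(x)>1$, $\Gamma(x)=1$ and $\Gamma(x)<1$. In (ii), write $O=\operatorname{conv}V+\operatorname{cone}R$ with $V,R$ finite. Then $O\subseteq P$ exactly when $\Gamma\le1$ on $V$ and $\Gamma=0$ on $R$. Any failure gives a facet violated somewhere in $O$. ∎

**The Oracle.** Given $x$, set $A=\mathbb R^m$ and apply Lemma 4(i). If it finds a cut, answer `no` with that cut. If it finds a facet, replace $A$ by the facet's affine hull and repeat. If $x\in\operatorname{ri}P_A$, answer `yes`.

There are at most $m+1$ iterations. A `yes` is correct because $\operatorname{ri}P_A=\operatorname{ri}(K\cap A)\subseteq K$. A cut that is not ordinary is returned only when $x\in\operatorname{cl}K$.

### 5.2 Recovering the Mixed Strategy

**Lemma 5.** *After a `yes`, finitely many calls to (O2) express $x$ as a convex combination of points of $X$.*

*Proof.* We know that $x\in\operatorname{ri}P_A$. Find a point of $X\cap A$ by querying growing boxes. Put it in a set $V$, and let $B=1$. While $x\notin\operatorname{conv}V$, choose $u$ parallel to $\operatorname{aff}P_A$ with $\|u\|_\infty=1$ and $u^\top(v-x)\le0$ for all $v\in V$. Ask for
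$$v\in X\cap A\cap[-B,B]^m\quad\text{with}\quad u^\top(v-x)\ge1/B.$$
Add it to $V$ if it exists. Otherwise double $B$.

The points added for a fixed $B$ lie in a box and are at mutual $\ell_1$-distance at least $1/B$. So there are finitely many of them. Also, some finite subset of $X\cap A$ has a hull containing a relative ball of radius $\rho>0$ about $x$. Once the box contains this subset and $1/B\le\rho$, no query fails. Thus $B$ doubles only finitely often. ∎

### 5.3 Approximate Separation

Let $\eta=\varepsilon/(16n)$. Each non-explicit player keeps a set $V\subseteq X$ across rounds, initialized by one call to (O3). On input $x$, the oracle repeats these steps.

1. Let $w$ be the point of $\operatorname{conv}V$ nearest to $x$. If $|x-w|\le8\eta$, answer `yes` with $w$.
2. Let $u=(x-w)/|x-w|$, and obtain $v$ from (O3).
3. If $u^\top v>u^\top w+2\eta$, add $v$ to $V$. We call this an *inner step*.
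4. Otherwise answer `no` with the cut $u^\top y\le u^\top w+3\eta$. We call this an *outer step*.

In each round, CnP finds a PNE over the current polytopes, runs this oracle and adds the cuts. When all answers are `yes`, it returns mixed strategies with means $w^i$, where $w^i=x^i$ for explicit players.

## 6. Applications

Call a set *mixed-integer definable* if it is described by rational linear inequalities, Boolean connectives, and quantifiers over real and integer variables. The optimality of a follower in a mixed-integer linear program is such a statement. The class therefore contains the feasible sets of mixed-integer linear programs with any number of levels, under optimistic or pessimistic tie-breaking. It also contains finite unions of rational polyhedra, such as the Stackelberg players of [1, 2]. The structure of these sets in the bilevel case is studied in [7].

**Corollary 2.** *Suppose the strategy sets are mixed-integer definable and the payoffs are rational. Then every $K^i$ is semilinear, and Algorithm 1 can be implemented to compute an exact MNE or certify that none exists. No boundedness or closedness assumption is needed.*

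The proof is in Appendix D. In particular, this gives a guarantee for the Stackelberg games to which [1, Section 6.2] applies CnP without one.

## 7. Concluding Remarks

Conditional cuts extend exact termination from polyhedral to semilinear hulls. With a tolerance, CnP handles every bounded game at the optimal rate.

Our bounds count rounds and oracle calls, not the time to solve each approximate game. The lower bound concerns deterministic algorithms and uses an explicit third player of dimension $4d-1$. We do not determine the optimal dependence on $\varepsilon$ for randomized algorithms or for two players.

## Appendix A. Proof of Theorem 1

*Termination.* By Section 5, each round makes finitely many calls. Each round but the last stores a cut. A cut from Step 2 is new because $x$ violates it and satisfies all earlier cuts. A cut from Step 3 is new because $O^i$ satisfies all earlier ordinary cuts.

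A stored ordinary cut is violated somewhere in $O^i\subseteq O^i_0$. Any other stored cut is violated somewhere in $\operatorname{cl}K^i$. Hence every stored cut is counted by some $\kappa_i$, which gives the bound.

*Correctness.* We always have $\operatorname{cl}K^i\subseteq O^i$. If Step 2 returns, each $x^i$ lies in $K^i$ and is a best response over $O^i$. Lemmas 1 and 5 then give an MNE.

If Step 3 returns, then $O^i=\operatorname{cl}K^i$ for all $i$. By Lemma 1, the mean of any MNE would be a PNE over these sets. It would lie in $\prod_iK^i$, so it would satisfy all stored cuts. Step 1 found no such point, so $G$ has no MNE. ∎

## Appendix B. Proof of Theorem 2

*Correctness.* Write $h(u)=\sup_{y\in X}u^\top y$. At an outer step, $h(u)\le u^\top v+\eta\le u^\top w+3\eta$, so the cut is valid. The approximations thus remain nonempty polytopes. A PNE $x$ over them exists by Nash's theorem, applied to their vertices, and Lemma 1.

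An affine function bounded in absolute value by $1$ on the unit ball is $1$-Lipschitz. Thus each $f^i$ is $1$-Lipschitz in each player's variables. At termination, for every $y\in\operatorname{cl}K^i$,
$$f^i(w^i;w^{-i})\le f^i(x^i;x^{-i})+8n\eta\le f^i(y;x^{-i})+8n\eta\le f^i(y;w^{-i})+16n\eta .$$
Since $16n\eta=\varepsilon$, the output is an $\varepsilon$-MNE.

*Separation of the steps.* Fix a player, and note that $\eta\le1/64$. Associate $q=v+u$ with an inner step and $q=w+u$ with an outer step. We claim that two steps $s<t$ of the same kind satisfy
$$|q_t-q_s|^2\ge4\eta.\tag{1}$$
We use the inequality $|a+b|^2\ge4a^\top b$, and the fact that $w_t$ maximizes $u_t$ over the current $\operatorname{conv}V$.

For inner steps, $u_t^\top(v_t-v_s)>2\eta$ and $u_s^\top(v_s-v_t)\ge-\eta$. Hence $(u_t-u_s)^\top(v_t-v_s)\ge\eta$, which gives (1).

For outer steps, $u_t^\top(w_t-w_s)\ge0$. The input at step $t$ is $w_t+\rho u_t$ with $\rho>8\eta$, and it satisfies the cut from step $s$. Therefore
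$$u_s^\top(w_s-w_t)\ge\rho\,u_s^\top u_t-3\eta .$$
If $u_s^\top u_t\ge1/2$, then $(u_t-u_s)^\top(w_t-w_s)\ge\eta$, which gives (1). Otherwise $|u_t-u_s|>1$. Since $w_t\in K$ also satisfies the cut, we have $(u_t-u_s)^\top(w_t-w_s)\ge-3\eta$. Thus $|q_t-q_s|^2\ge1-6\eta\ge4\eta$.

*Packing.* Each $q$ is within distance $1$ of $K$ and satisfies $u^\top q-h(u)\ge1-3\eta$. So its distance from $K$ lies in $[1-3\eta,1]$. Move it by at most $3\eta$ to the boundary of the convex body $K'=\{y:\operatorname{dist}(y,K)\le1\}$. Points of the same kind remain at distance at least $2\sqrt\eta-6\eta\ge\sqrt\eta$.

Now move each point along an outward normal of $K'$ to the sphere of radius $2$, which encloses $K'$. Projection onto $K'$ is nonexpansive, so distances do not decrease. The open balls of radius $a=\sqrt\eta/2$ about the resulting points are disjoint. Comparing volumes bounds the number of steps of each kind by
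$$\frac{(2+a)^m-(2-a)^m}{a^m}\le2m\Big(1+\frac4{\sqrt\eta}\Big)^{m-1}\le2m\big(17\sqrt{n/\varepsilon}\big)^{m-1}.$$
Adding both kinds and the initial call gives the bound. Every round but the last contains an outer step. ∎

## Appendix C. Proof of Theorem 3

Put $k=d-1$, $D=2k$, $N=M^k$ and $L=10^4$. All constants depend only on $d$. A *cell* is one of the $N$ unit cubes of $[0,M]^k$. A *cube* is a product $u\times w$ of two cells, so the cubes tile $Q=[0,M]^D$. We write $\Pi$ for projection onto $[0,M]^k$ or onto $Q$.

### C.1 A Hard Search Problem

**The graph.** Take the union of $100$ independent random perfect matchings between $N$ left and $N$ right vertices. The probability that some left set and right set, each of size at least $N/8$, have no edge between them is at most $4^N(7/8)^{100N/8}<1$. Fix a graph with no such pair.

After deleting at most $N/8$ vertices, this graph has a component with more than $N$ vertices. Indeed, split the remaining vertices into parts $S,S'$ with no edges between them. One part, say $S$, has at least $N/8$ left vertices. Then $S'$ has fewer than $N/8$ right vertices. So $S$ has at least $N/8$ right vertices, and $S'$ has fewer than $N/8$ left vertices. Thus every such split has a part of size below $N/4$.

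If all components had size below $N/4$, some union of them would have size in $[N/4,N/2)$, a contradiction. So some component has size at least $N/4$, and fewer than $N/4$ remaining vertices lie outside it. We call it the *large component*.

Identify each side of the graph with the cells, so that the left corner cell $u_0=[0,1]^k$ is in the large component of the full graph. Let $w_0$ be the right corner cell and $C_0=u_0\times w_0$.

**Labels and routes.** A label $\ell(v)\in\{1,\dots,L\}$ selects an ordered pair of matchings, and hence two neighbors $\operatorname{pred}(v)$ and $\operatorname{succ}(v)$. As an exception, $\operatorname{pred}(u_0)=w_0$ always.

The *route* of a left vertex $u$ is a fixed shortest chain of facet-adjacent cubes from $u\times\operatorname{pred}(u)$ to $u\times\operatorname{succ}(u)$. Its first factor is always $u$. Likewise, the route of a right vertex $w$ runs from $\operatorname{pred}(w)\times w$ to $\operatorname{succ}(w)\times w$. Each facet is crossed at most once in total.

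The *defect* of a cube is the number of route exits minus the number of route entries, with one further unit subtracted at $C_0$.

**Lemma 6.** *Suppose a deterministic procedure reads at most $N/8$ labels and then names a cube. For some labeling, that cube has defect zero.*

*Proof.* A simple path $u_0=v_0,\dots,v_q$ with $q\ge1$ defines a labeling. Each $v_j$ with $j<q$ points to its neighbors on the path. All other vertices get a fixed label with $\operatorname{pred}=\operatorname{succ}$. The routes join into a walk from $C_0$ to the cube formed by $v_{q-1}$ and $v_q$. All other cubes have defect zero.

Let $W$ be the large component of the unread vertices. An adversary maintains a simple path from $u_0$ that meets $W$ exactly in its last vertex. Initially the path consists of $u_0$ alone. Labels outside $W$ are those prescribed by the path, and extending the path inside $W$ does not change them.

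When a vertex of $W$ is read, the large component shrinks to some $W'\subset W$. The adversary appends a shortest path inside $W$ from the current endpoint to $W'$, and then answers. This preserves the invariant.

At the end, $|W|>N\ge4$. Extend the path inside $W$ to a vertex different from its current endpoint and from the two cells of the named cube. The resulting labeling agrees with all answers and gives that cube defect zero. ∎

### C.2 A Vector Field

Each labeling defines a continuous map $\Phi:Q\to\mathbb R^D$ with $|\Phi|\le1$. We first define it on the facets of the cubes, with values in the unit sphere. Let $e=-(1,\dots,1)/\sqrt D$.

Let $\Sigma=\{s\in C_0:\min_l s_l=0\}$, which is a $(D-1)$-dimensional disc. For $s\in\Sigma$, put $\mu=\max_l s_l$, and let $\Phi(s)$ be the normalization of the vector with coordinates
$$1-2\mu-(1-\mu)s_l .$$
If $\mu<1/2$, a coordinate with $s_l=0$ is positive. If $\mu\ge1/2$, a coordinate with $s_l=\mu$ is negative. In both cases the vector is nonzero and lies outside the normal cone of $Q$ at $s$. On the boundary of $\Sigma$ we have $\mu=1$, so $\Phi=e$. Hence $\Phi|_\Sigma$ has a degree $\theta\in\mathbb Z$, where $\Sigma$ is oriented as part of $\partial C_0$.

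On a facet crossed by a route, choose a map that equals $e$ on the relative boundary and has degree $\theta$ when the facet is oriented as part of the cube entered. Its degree for the cube exited is then $-\theta$. On all remaining facets, put $\Phi=e$.

The degree on the boundary of a cube is now $-\theta$ times its defect. By Hopf's theorem, a map of degree zero between $(D-1)$-spheres extends to the ball with values in the sphere. Use such an extension in every cube of defect zero. In the other cubes, use any continuous extension into the unit ball.

Make each choice once, up to translation, for each pattern of crossings, treating $C_0$ separately. The number of patterns is independent of $M$. On a cube $C=u\times w$, the field depends only on $\alpha=(\ell(u),\ell(w))$, so we denote it by $\Phi_C(\cdot\,;\alpha)$. From now on, write $s=(s_1,s_2)\in\mathbb R^k\times\mathbb R^k$.

**Lemma 7.**

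*(a) All these fields have a common nondecreasing modulus of continuity $\operatorname{osc}(\cdot)$, independent of $M$.*

*(b) If $s\in C$ and $s_j$ lies on the boundary of the $j$-th factor of $C$, then $\Phi_C(s;\alpha)$ does not depend on $\alpha_j$.*

*(c) There is a constant $\gamma>0$ such that $|s-\Pi(s+\Phi(s))|\ge\gamma$ on every cube of defect zero.*

*Proof.* Part (a) holds because there are finitely many patterns and a segment of length below $1$ splits into at most $D+1$ pieces, each in one cube.

For (b), a facet in $\partial u\times w$ can be crossed only by the route of $w$. The case of $u\times\partial w$ is symmetric.

For (c), the expression vanishes exactly when $\Phi(s)$ lies in the normal cone of $Q$ at $s$. In the interior of $Q$ this fails because $|\Phi(s)|=1$. We checked it on $\Sigma$ above. Elsewhere on $\partial Q$ we have $\Phi=e$, which is a normal vector only at the origin. Up to translation, the expression depends only on the cube's pattern and on which facets of $Q$ it touches. Compactness gives a uniform $\gamma$. ∎

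### C.3 The Games

Choose $r\in(0,1/8)$ with $2r+2\operatorname{osc}(4r)<\gamma/2$, and put $\delta=r^2/L$. Then choose $\xi\in(0,\delta/2]$ so that
$$\sqrt{6\xi}+2\beta<\gamma/2,\qquad\text{where }\ \beta=6\xi/r^2+96r^2\xi/\delta^2 .$$
Divide each cell into a constant number of equal subcells, and let $Z$ be the set of their centers. Take the subdivision fine enough that every point of $[0,M]^k$ is within $\sqrt\xi$ of $Z$. Then $|Z|=O(N)$.

For $y\in Z$, let $\ell_1(y)$ and $\ell_2(y)$ be the left and right labels of its cell. For $j=1,2$, define
$$\omega_j(z)=\max_{y\in Z}\big(\delta\ell_j(y)-|z-y|^2\big),$$
$$X^j=\{(z,t):z\in[0,M]^k,\ |z|^2+\omega_j(z)\le t\le kM^2+1\}.$$
The function $|z|^2+\omega_j(z)$ is a maximum of $|Z|$ affine functions. Hence $X^j$ is a polytope in $\mathbb R^d$ with $O(N)$ facets.

We have $0\le\omega_j\le r^2$, so every maximizing $y$ is within $r$ of $z$. Call $z$ *deep* in a cell $v$ if the closed ball of radius $r$ about $z$ lies in the interior of $v$. In that case
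$$\delta\ell(v)-\xi\le\omega_j(z)\le\delta\ell(v).\tag{2}$$

Player 3 chooses a location $s\in Z^2$ and guesses labels $\alpha\in\{1,\dots,L\}^2$. Let $C(s)$ be the cube containing $s$. Put
$$p=(p_1,p_2)=s+\Phi_{C(s)}(s;\alpha),\qquad\lambda_j=1-\frac{\alpha_j}{2L}\in[\tfrac12,1].$$
The costs are
$$f^j=t_j-2p_j^\top z_j\quad(j=1,2),\qquad f^3=\sum_{j=1}^2\Big[\lambda_j\big(t_j-2s_j^\top z_j+|s_j|^2\big)+\frac{\delta\alpha_j^2}{4L}\Big].\tag{3}$$
Represent the choice $(s,\alpha)$ by the vector
$$\Big(p,\ \lambda_1,\ \lambda_2,\ \lambda_1s_1,\ \lambda_2s_2,\ \sum_j\big(\lambda_j|s_j|^2+\tfrac{\delta\alpha_j^2}{4L}\big)\Big)\in\mathbb R^{4d-1}.$$
These vectors form $X^3$, and the game is reciprocally bilinear. Neither $X^3$ nor the costs depend on the labeling.

**Lemma 8.** *Let $(z_j,t_j)$ be the means of players 1 and 2 in a $\xi$-MNE. Every cube containing $z=(z_1,z_2)$ has nonzero defect.*

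*Proof.* Let $\mathbb E$ denote expectation over player 3's strategy. Put $\bar p=\mathbb Ep$ and $b_j=t_j-|z_j|^2$.

*Players 1 and 2.* Up to a term it does not control, player $j$ pays $|z_j-\bar p_j|^2+b_j$. Deviating to the lowest feasible point above $z_j$ shows that
$$\omega_j(z_j)\le b_j\le\omega_j(z_j)+\xi.\tag{4}$$
Deviating to the lowest feasible point above $\Pi\bar p_j$ shows that
$$|z_j-\Pi\bar p_j|^2\le|z_j-\bar p_j|^2-|\Pi\bar p_j-\bar p_j|^2\le r^2+\xi.\tag{5}$$
Hence $|z-\Pi\bar p|\le2r$.

*Player 3.* Complete the square in $\alpha_j$. Up to a term it does not control, player 3 pays
$$\sum_j\Big[\lambda_j|s_j-z_j|^2+\frac{(\delta\alpha_j-b_j)^2}{4r^2}\Big].$$
It may replace each $s_j$ by a point of $Z$ nearest to $z_j$ while keeping $\alpha$. Therefore $\mathbb E\sum_j\lambda_j|s_j-z_j|^2\le3\xi$, and so $\mathbb E|s-z|^2\le6\xi$.

Suppose $z_j$ is deep in $v$. Then $|b_j-\delta\ell(v)|\le\xi$ by (2) and (4). Replacing $s_j$ by a nearest point and $\alpha_j$ by $\ell(v)$ gives
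$$\mathbb E\,\frac{(\delta\alpha_j-b_j)^2}{4r^2}\le\xi+\frac{\xi^2}{4r^2}+\xi\le3\xi .$$
A wrong guess has $|\delta\alpha_j-b_j|\ge\delta/2$, so its probability is at most $48r^2\xi/\delta^2$. By Markov's inequality, the following event has probability at least $1-\beta$: we have $|s-z|\le r$, and $\alpha_j$ is correct whenever $z_j$ is deep.

*Comparison with the true field.* Work on this event. If $z_j$ is deep, then $s_j$ lies in the same cell and $\alpha_j$ is that cell's label. If $z_j$ is not deep, then $s_j$ is within $2r$ of the boundary of its own cell. Move each such $s_j$ to a nearest boundary point, obtaining $s'\in C(s)$ with $|s'-s|\le3r$.

By Lemma 7(b), $\Phi_{C(s)}(s';\alpha)=\Phi(s')$. By Lemma 7(a),
$$|\Phi_{C(s)}(s;\alpha)-\Phi(z)|\le2\operatorname{osc}(4r).$$
Outside the event, the difference is at most $2$. Since $\Pi$ is nonexpansive,
$$|z-\Pi(z+\Phi(z))|\le2r+|\bar p-z-\Phi(z)|\le2r+\sqrt{6\xi}+2\operatorname{osc}(4r)+2\beta<\gamma .$$
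Lemma 7(c) completes the proof. ∎

### C.4 Counting the Calls

On a ball of radius $r$, the function $\omega_j$ is determined by the labels of the cells meeting the concentric ball of radius $2r$. There are at most $2^k$ such cells. We show that these labels suffice to answer one call.

*Optimization.* Consider minimizing $c^\top z+c_0t$ over $X^j$. If $c_0\le0$, return an optimal vertex of the top facet, which requires no labels. If $c_0>0$, put $q=-c/(2c_0)$. As in (5), every minimizer has $|z-\Pi q|\le r$. So the labels near $\Pi q$ determine all minimizers. Return the lexicographically first.

*Separation.* The top and side facets require no labels. For a point $(z,t)$ satisfying them, the labels near $z$ determine feasibility. They also determine the lower facets active above $z$. If the point is infeasible, return the first of these in a fixed order.

An algorithm with at most $N/2^{d+2}$ calls therefore reads at most $N/8$ labels. Given its output, name a cube containing the mean $z$. By Lemma 6, this cube has defect zero for some labeling. By Lemma 8, the output is not a $\xi$-MNE of the corresponding game.

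Finally, divide the coordinates $z_j$, $p$ and $\lambda_js_j$ by $M$. Divide $t_j$, the last coordinate of $X^3$, and all costs by $M^2$. All coordinates and payoff coefficients are now bounded by constants. A further constant scaling normalizes the game, with initial boxes for players 1 and 2 that do not depend on the labeling. The tolerance $\xi$ becomes $c/M^2$. ∎

## Appendix D. Proof of Corollary 2

Weispfenning [8] proved that every mixed-integer definable set has a computable quantifier-free description using rational linear operations, comparisons and the floor function. Replace each term $\lfloor t\rfloor$ by an integer variable $y$ with $y\le t<y+1$. Then $X$ is a finite union of projections of sets $S\subseteq\mathbb R^m\times\mathbb Z^p$, each defined by strict and weak rational linear inequalities. The integer variables are bounded whenever $x$ is bounded.

We adapt Meyer's argument [9] to a nonempty $S$. Dropping integrality and strictness gives a rational polyhedron $\operatorname{conv}V+\operatorname{cone}\{r_1,\dots,r_q\}$, with $V$ finite and each $r_j$ integral. We have $S+r_j\subseteq S$.

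Write a point of $S$ as $v+\sum_j\lambda_jr_j$, with $v\in\operatorname{conv}V$ and $\lambda_j\ge0$. Reduce each positive $\lambda_j$ by an integer so that it lies in $(0,1]$. This preserves integrality. It also preserves every inequality, strict or weak, because each slack is a sum of nonnegative terms and the positive terms remain positive. Hence
$$S=S_0+\sum_j\mathbb Z_{\ge0}\,r_j,\qquad S_0=S\cap\Big(\operatorname{conv}V+\sum_j[0,1]\,r_j\Big).$$
The bounded set $S_0$ involves finitely many integer assignments, so it is semilinear. By Lemma 2, so is $\operatorname{conv}S=\operatorname{conv}S_0+\operatorname{cone}\{r_1,\dots,r_q\}$. Projecting, taking the union, and applying Lemma 2 again shows that $K$ is semilinear.

All these steps are effective over the rationals. For $A\in\mathcal A$, the set $P_A=\operatorname{cl}(K\cap A)$ is therefore a computable rational polyhedron, which provides (O1). A call to (O2) involves finitely many integer assignments, so it reduces to linear feasibility with real algebraic data. All cuts are rational, so Step 1 can be solved exactly with real algebraic output. Theorem 1 now applies. ∎
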